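\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\relu}{\mathsf{relu}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Net}{\mathcal{C}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Learning Narrow ReLU Networks from Noisy Labels\\ at a Width-Independent Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
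\maketitle

\begin{abstract}
We learn an arbitrary linear combination of $k$ ReLUs on $\R^d$ to error $\eps$, from Gaussian inputs with noisy labels, in time $(dk)^{O(k)}\cdot\poly(1/\eps)$. The exponent of $1/\eps$ is an absolute constant, the neurons may have biases, and nothing is assumed about signs or conditioning. This improves the bound $(d/\eps)^{k^{O(\log^2k)}}$ of Chen, Dou, Goel, Klivans and Meka and the later bound $(dk/\eps)^{O(k)}$ of Diakonikolas and Kane, both for networks without biases.

The remaining factor $d^{O(k)}$ is optimal for statistical query algorithms. Even without biases and with Gaussian noise, any such algorithm that is a fixed polynomial in $1/\eps$ has complexity $d^{\Omega(k)}$.
\end{abstract}

\tableofcontents

\section{Introduction}

A one-hidden-layer ReLU network of width $k$ is a function
\begin{equation}\label{eq:net}
 f(x)=\sum_{i=1}^k\lambda_i\,\relu(\ip{u_i,x}+b_i),\qquad \norm{u_i}=1,\quad b_i\in\R,\quad \sum_i|\lambda_i|\le1 .
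\end{equation}
The learner receives independent examples $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and $y=f(x)+\zeta$. The noise $\zeta$ is independent of $x$, with mean zero, variance at most one and unknown law. It may be identically zero. The task is to find $\wh f$ with $\norm{\wh f-f}\le\eps$ in Gaussian $L_2$ norm. If the total weight and the standard deviation of the noise are bounded by $\mathcal R$ instead of one, rescaling replaces $1/\eps$ by $\mathcal R/\eps$.

For networks without biases, Chen, Dou, Goel, Klivans and Meka~\cite{CDGKM} showed that this takes polynomial time for each fixed $k$, namely $(d/\eps)^{k^{O(\log^2k)}}$. Chen and Narayanan~\cite{CN} lowered the exponent to $O(k^2)$, and Diakonikolas and Kane~\cite{DK24} obtained $(dk/\eps)^{O(k)}$. In each case the exponent of $1/\eps$ grows with the width: in time $T$, the best of these algorithms guarantees error about $dk\cdot T^{-\Theta(1/k)}$.

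Our main result removes the width from this exponent.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and an algorithm with the following guarantee. Given $k$, parameters $\eps,\delta\in(0,1/2)$ and noisy examples from any network~\eqref{eq:net}, it uses
\[
 (2dk)^{Ck}\cdot\eps^{-C}\cdot\log(1/\delta)
\]
examples and time, and with probability $1-\delta$ returns $\wh f$ with $\norm{\wh f-f}\le\eps$. The output is an affine function plus a linear combination of at most $k$ ReLUs.
\end{theorem}

\noindent Time is counted in real arithmetic operations. The algorithm can be run with statistical queries (Remark~\ref{rem:sq}). In that model the width cannot also be removed from the exponent of $d$, and in fact that exponent has the right order.

\begin{theorem}\label{thm:lower}
Suppose a statistical query algorithm learns width-$k$ networks without biases, under noise $\zeta\sim\mathcal N(0,1)$, for all $d$ and $\eps$. If its number of queries and its inverse tolerance are at most $F(k)\,d^{a}\eps^{-b}$, where $F$ is arbitrary and $a,b\ge1$ may depend on $k$, then $ab^2=\Omega(k)$. In particular, $b=O(1)$ forces $a=\Omega(k)$.
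\end{theorem}

\subsection{Technical overview}

\paragraph{Why correlations do not suffice.} The algorithms of~\cite{CDGKM,CN,DK24} use the labels through correlations $\E[y\,\phi(x)]$. A clump of $k$ neurons at mutual distance about $w$ can add up to a bump supported on a thin slab. This bump has norm about $w^{3/2}$, while its low-order moments are $w^{\Omega(k)}$. Proposition~\ref{prop:csq} deduces that correlations alone cost $(1/\eps)^{\Omega(k)}$. The square of the bump is nonnegative, however, and cannot cancel. We therefore use the moments of both $f$ and $f^2$.

\paragraph{Growing a subspace.} We maintain a subspace $V$ of dimension $O(k)$ and localize the input to small \emph{cells} in $V$, leaving $V^\perp$ untouched. If in some cell a moment of $f$ or $f^2$ of order $O(k)$ depends on $V^\perp$, we gain a direction. Otherwise we call $V$ \emph{quiet}.

\paragraph{Quiet subspaces.} The main step (Lemma~\ref{lem:clean}) shows that if $V$ is quiet, then $f$ is almost affine on each cell that avoids the hyperplanes of the neurons lying near $V$. We group the other neurons at a coarse scale. The moments of $f$ force each group to nearly vanish outside a thin slab. The squared residual is then a nonnegative function living on at most $k$ slabs, and one polynomial of degree $2k$ shows that its moments can look Gaussian only if it is tiny. Only the coarse scale is ever raised to the power $k$, and that scale depends on $\eps$ just logarithmically.

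\paragraph{Creases and zooming.} Conversely, $f$ is noticeably non-affine on every cell that meets a \emph{crease}, a hyperplane across which the gradient really jumps. Testing all cells thus locates the creases coarsely. We then restrict the input to a neighborhood of each estimated hyperplane and rescale. This yields examples from another width-$k$ network, and running the same test on it halves the error.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1:} \textsc{Learn}$(f)$
\begin{enumerate}\itemsep0pt
\item Run \textsc{Locate}$(f)$ (Section~\ref{sec:locate}): grow $V$ until it is quiet, flag the non-affine cells, and return the hyperplanes along which all cells are flagged. Prune to at most $k$ hyperplanes.
\item Repeat $O(\log(1/\eps))$ times: zoom in on each listed hyperplane, run \textsc{Locate} on the zoomed network, map the results back, and prune.
\item Fit an affine function and one neuron per listed hyperplane by least squares.
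\end{enumerate}
\end{minipage}}
\end{center}

\paragraph{The lower bound.} We hide a symmetric staircase function of two variables in $\R^d$. A network must smooth the steps, and the smoothing shows up in low-order moments of $f^2,f^4,\dots$. We add small ridges that cancel these traces to any prescribed order, using the implicit function theorem. The noise hides the higher powers of $f$.

\subsection{Related work}

\paragraph{Algorithms under Gaussian inputs.} The closest result is~\cite{DK24}, which also tolerates label noise and outputs a polynomial. For nonnegative $\lambda_i$ and no biases, fully polynomial algorithms are now known~\cite{Zheng,DDWZ}. For arbitrary signs and no biases, \cite{CKM,DIKR} are polynomial in $d$ but exponential in $1/\eps$. Liu and Yan~\cite{LY} learn bias-free networks with $r$ negative weights from exact labels in time $2^{O((r+1)^3)}(2/\eps)^{O((r+1)^2)}\poly(d,k)$. For $r=\Theta(k)$ this is incomparable with Theorem~\ref{thm:main}: it is better in $d$, worse in $\eps$, and does not cover noise.

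\paragraph{Techniques from earlier work.} Clumping neurons along a random direction and choosing a gapped scale come from~\cite{CDGKM}, and isolating a clump by an interpolating polynomial comes from~\cite{CN}. Consecutive Hermite coefficients were used to handle biases in~\cite{ATV}. Growing a subspace from conditional moments appears in~\cite{CKM,DIKR,LY}, and \cite{LY} also tests squared labels. Our outer loop of localizing, refining and pruning follows the algorithms for positive networks~\cite{DDWZ,Zheng}; see~\cite{DKKTZ} for an earlier use of Gaussian localization. Products of linear forms are the classical way to detect a union of hyperplanes~\cite{VMS}. What is new in our algorithm is the coarse step, Proposition~\ref{prop:locate}, which survives arbitrary cancellation at a fixed polynomial cost in the accuracy.

\paragraph{Lower bounds.} A $d^{\Omega(k)}$ bound is known for correlational queries~\cite{DKKZ}; see also~\cite{GGJKK}. Theorem~\ref{thm:lower} covers all statistical queries. Its proof takes planar rotational symmetry from~\cite{DKKZ} and the hidden-subspace framework from~\cite{DKS,DIKR}, and adds the cancellation in Lemma~\ref{lem:profile}. Cryptographic hardness with noisy labels is known when the width grows polynomially with $d$~\cite{LZZ}.

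\section{Technical Preliminaries}\label{sec:prelim}

\paragraph{Notation.} Let $\gamma=\mathcal N(0,I_d)$, and let $\varphi,\Phi$ be the standard normal density and distribution function. We write $P_V$ for orthogonal projection onto $V$, and $|P|$ for the sum of the absolute values of the coefficients of a polynomial $P$.

We identify the affine function $L(x)=\ip{u,x}+b$ with $(u,b)\in\R^{d+1}$. Its Euclidean norm $\norm L$ equals its $L_2(\gamma)$ norm. We call $L$ a \emph{unit form} if $\norm u=1$, and set $\dist(L,L')=\min_\pm\norm{L\pm L'}$. If $L,L'$ are unit forms and $L'=\beta L+p$ with $\nabla p\perp\nabla L$, then $1-|\beta|\le1-\beta^2=\norm{\nabla p}^2\le\norm p$, so
\begin{equation}\label{eq:resid}
 \dist(L,L')\le(1+\norm L)\,\norm p .
\end{equation}

\subsection{Parameters and networks}

Let $K$ be a large absolute constant, and let $C_0$ be a constant that is large in terms of $K$. Set
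\[
 D=C_0\,dk\ln(3/\eps),\qquad \eta=\eps^4D^{-30k},\qquad \xi=\eta^K,\qquad \kappa=D^{-7},\qquad\alpha=D^{-12},
\]
and $B_0=\sqrt{\ln(1/\eta)}$, $B=\sqrt{\ln(1/\xi)}$. Then $3\le B_0\le B\le D/100$. Constants in exponents written $D^{O(k)}$ never depend on $K$ or $C_0$. Since $\ln^n(3/\eps)\le n!\cdot3/\eps$, we have
\begin{equation}\label{eq:eta}
 1/\eta\le(2dk)^{O(k)}\eps^{-5}.
\end{equation}
So it suffices to learn in time $\poly(1/\eta)\log(1/\delta)$.

In Sections~\ref{sec:prelim}--\ref{sec:learn}, a \emph{network} is a function
\begin{equation}\label{eq:abs}
 g=\ell_0+\sum_{i=1}^k\lambda_i|L_i|,\qquad \norm{\nabla\ell_0}+\sum_i|\lambda_i|\le1,\qquad|g(0)|\le D,
\end{equation}
where $\ell_0$ is affine and the \emph{neurons} $L_i=(u_i,b_i)$ are unit forms. Such a $g$ is $1$-Lipschitz, and we may replace any $L_i$ by $-L_i$.

The target can be put in this form. We have $\relu(t)=(t+|t|)/2$. Also $\E(y-f(0))^2\le2$, so the median of $O(\log(1/\delta))$ labels is within $3$ of $f(0)$ with high probability. We subtract it and assume $|f(0)|\le3$.

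\subsection{Localization and moment estimation}

For a subspace $V$, a point $c\in V$ and $0<\omega\le1$, let $\gamma_{V,c,\omega}$ be the law of $c+\omega v+z$, where $v,z$ are independent standard Gaussians in $V$ and $V^\perp$. Suppose $\omega\le1/2$. The inequality $\norm{P_Vx}^2/2\le\norm c^2+\norm{P_Vx-c}^2$ gives
\begin{equation}\label{eq:reject}
 d\gamma_{V,c,\omega}/d\gamma\le\omega^{-\dim V}e^{\norm c^2}.
\end{equation}
Rejection sampling with this overhead produces examples whose input has law $\gamma_{V,c,\omega}$. It does not change the noise.

\begin{lemma}[Moment estimation]\label{lem:est}
Fix a constant $A$. There is a number $\nu$, depending only on $A$, $\eta$ and the law of $\zeta$, such that the following holds. Let $g$ be a network, let $\mu=\gamma_{V,c,\omega}$ with $\norm c\le D$, and let $\norm\phi_{L_2(\mu)}\le\eta^{-A}$. From $\poly(1/\eta)\log(1/\delta')$ noisy examples with inputs from $\mu$, one can estimate $\E_\mu[g\phi]$ and $\E_\mu[(g^2+\nu)\phi]$ to within $\eta^A$, with probability $1-\delta'$.
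\end{lemma}

\noindent We fix one sufficiently large $A$ throughout. The algorithm makes $\poly(1/\eta)$ estimates, each on fresh examples. By a union bound we assume from now on that all are accurate, and we omit the factor $\log(1/\delta)$.

\subsection{Anti-concentration and polynomial estimates}

The next three facts are standard. They are proved, along with Lemma~\ref{lem:est}, in Appendix~\ref{app}.

\begin{lemma}\label{lem:anti}
Given at most $k^2$ affine functions $M_i$ on a Euclidean space of dimension at most $d+1$, there is a point $e$ with $\norm e\le1$ and $|M_i(e)|\ge\norm{M_i}/D^2$ for all $i$.
\end{lemma}

\begin{lemma}\label{lem:interp}
Let $t_1,\dots,t_n\in[-2D,2D]$ with $n\le2k$. Let $F$ be holomorphic with $|F|\le F_0$ on the union of the open discs of radius $D^{-19}$ around these points. Then some polynomial $q$ of degree less than $n$ agrees with $F$ at all $t_i$ and has $|q|\le D^{O(k)}F_0$.
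\end{lemma}

\begin{lemma}\label{lem:mult}
If $M$ is a unit form and $r$ is a polynomial of degree at most $n$, then $\E[r^2]\le4(n+1)\,\E[M^2r^2]$ under the standard Gaussian.
\end{lemma}

\section{Locating Creases in Time $\poly(1/\eta)$}\label{sec:locate}

Throughout this section $g$ is a network as in~\eqref{eq:abs}.

\begin{definition}\label{def:crease}
A unit form $L=(u,b)$ with $|b|\le B_0$ is a \emph{crease} of $g$ if there are $S\subseteq[k]$ and $R\in[\eta,1]$ such that, for a suitable choice of signs of the $L_i$,
\[
 \norm{L_i-L}\le RD^{-19}\ \ (i\in S),\qquad \dist(L_i,L)\ge R\ \ (i\notin S),\qquad\Bigl\|\sum_{i\in S}\lambda_iu_i\Bigr\|\ge\eta .
\]
\end{definition}

\begin{proposition}\label{prop:locate}
There is an algorithm \textsc{Locate} that, given noisy Gaussian examples from $g$, runs in time $\poly(1/\eta)$ and returns a list of unit forms such that, in the distance $\dist$,
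\begin{enumerate}\itemsep0pt
\item[(a)] every crease of $g$ is within $\kappa$ of a listed form;
\item[(b)] every listed form is within $\kappa$ of a neuron of $g$.
\end{enumerate}
\end{proposition}

\subsection{Growing the subspace}

Given $V$, let $\Net$ be an $\alpha$-net of the ball of radius $3B_0$ in $V$. The \emph{cell} at $c\in\Net$ is the measure $\mu_c=\gamma_{V,c,\alpha}$. Under $\mu_c$ we write $x=c+\alpha v+z$, and under $\gamma$ we write $x=v+z$. In both cases $Z=v+z$ is standard Gaussian. We use an orthonormal basis adapted to $V\oplus V^\perp$.

A \emph{signal} is a vector
\[
 s=\E_\mu\bigl[H(Z)\,\nabla(g^j)(x)\bigr],
\]
where $\mu$ is $\gamma$ or a cell, $j\in\{1,2\}$, and $H$ is an orthonormal Hermite basis polynomial of degree at most $12k$. Every signal has norm at most $3D$ and lies in $\mathrm{span}(\nabla\ell_0,u_1,\dots,u_k)$. Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
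 P_{V^\perp}s=\E_\mu\bigl[g^j\cdot(Hz-\nabla_zH)\bigr].
\end{equation}
The second factor has mean zero, so Lemma~\ref{lem:est} estimates this vector although $\nu$ is unknown. We call $V$ \emph{quiet} if $\norm{P_{V^\perp}s}\le2\xi$ for every signal.

\begin{lemma}\label{lem:grow}
In time $\poly(1/\eta)$ we can find a quiet subspace of dimension at most $2k+1$.
\end{lemma}

\begin{proof}
Start from $V=\{0\}$. For each signal compute $\wh s\in V^\perp$ within $\xi^3$ of $P_{V^\perp}s$. If some $\norm{\wh s}>\xi$, add this one vector to $V$ and repeat. Otherwise $V$ is quiet. While $\dim V\le2k+1$ there are $D^{O(k)}$ signals, and the overhead~\eqref{eq:reject} is $\poly(1/\eta)$.

Suppose that $n=2k+2$ vectors are added. In round $t$, with current subspace $V_t$, put $s_t'=P_{V_t}s_t+\wh s_t$. The earlier vectors $s'_1,\dots,s'_{t-1}$ span $V_t$, and $s'_t$ is at distance more than $\xi$ from $V_t$. So the singular values of the matrix with columns $s'_1,\dots,s'_n$ have product greater than $\xi^n$. On the other hand, $\norm{s'_t-s_t}\le\xi^3$. Thus this matrix has norm at most $4nD$ and is within $n\xi^3$ of a matrix of rank at most $k+1$. The product is therefore at most $(4n^2D\xi^3)^{k+1}<\xi^n$, a contradiction.
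\end{proof}

Fix this quiet $V$. For $c\in\Net$ define
\[
 \err(c)=\min_{\ell\text{ affine}}\E_{\mu_c}(g-\ell)^2=\E_{\mu_c}[g^2]-\sum_{\deg H\le1}\E_{\mu_c}[gH]^2 .
\]
We bound $\err(c)$ for two kinds of cells. Note that $\norm Z\le D/2$ implies $\norm x\le D$.

\subsection{Case 1: cells that meet a crease}

\begin{lemma}\label{lem:crease}
Let $L=(u,b)$ be a crease, and let $c\in\Net$ satisfy $|L(c)|\le4B_0\max(\alpha,\norm{P_{V^\perp}u})$. Then $\err(c)\ge\eta^{22}$.
\end{lemma}

\begin{proof}
Take $S,R$ from Definition~\ref{def:crease}. Put $a=\sum_{i\in S}\lambda_iu_i$ and $t=RD^{-17}$, so $\eta^2\le t\le\alpha$. Let $h=t(u\pm a/(2\norm a))$, with the sign chosen so that $|\ip{a,h}|\ge t\eta/2$. Then $\norm h\le3t/2$, and $\ip{u_i,h}\ge t/3$ for $i\in S$. Consider the event
\[
 \mathcal B=\bigl\{|L(x)|\le t/6,\quad\norm Z\le D/2,\quad|L_i(x)|\ge3t\text{ for all }i\notin S\bigr\}.
\]

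We first show that $\mu_c(\mathcal B)=\Omega(t\eta^{13})$. The variable $L(x)$ is Gaussian with mean $L(c)$ and standard deviation between $\max(\alpha,\norm{P_{V^\perp}u})$ and $1$. The interval $[-t/6,t/6]$ is within $5B_0$ standard deviations of the mean, so it has probability $\Omega(t\eta^{13})$. Condition on a value of $L(x)$ in this interval. Then $\E\norm Z^2\le d+25B_0^2$, so $\norm Z\le D/2$ with probability at least $0.9$.

For $i\notin S$ write $L_i=\beta L+p$ as in~\eqref{eq:resid}, which gives $\norm p\ge R/D$. If $\norm{\nabla p}<RD^{-3}$, then $|p(x)|\ge R/(2D)$ whenever $\norm x\le D$, and hence $|L_i(x)|\ge3t$. Otherwise $L_i(x)$ has conditional standard deviation at least $\alpha\norm{\nabla p}\ge RD^{-15}$, so $|L_i(x)|<3t$ has probability at most $3D^{-2}$. A union bound proves the claim.

Now consider the difference operator
\[
 \Delta g(x)=g(x+2h)-g(x+h)-g(x-h)+g(x-2h),
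\]
which annihilates affine functions. Let $x\in\mathcal B$. For $i\notin S$, the function $|L_i|$ is affine on the segment $[x-2h,x+2h]$. For $i\in S$ we have $|L_i(x)|\le t/6+2RD^{-18}\le\ip{u_i,h}$, and so $\Delta|L_i|(x)=2\ip{u_i,h}$. Hence $|\Delta(g-\ell)|=2|\ip{a,h}|\ge t\eta$ on $\mathcal B$, for every affine $\ell$.

Each of the four shifts moves $Z$ by at most $3t/\alpha\le3D^{-5}$. On $\mathcal B$ it therefore changes the density of $\mu_c$ by a factor of at most $2$. By Cauchy--Schwarz, $t^2\eta^2\mu_c(\mathcal B)\le32\,\E_{\mu_c}(g-\ell)^2$. Thus $\err(c)=\Omega(t^3\eta^{15})$, which exceeds $\eta^{22}$.
\end{proof}

\subsection{Case 2: clean cells}

Call a neuron \emph{inner} if $\norm{P_{V^\perp}u_i}\le2\alpha$. Call $c\in\Net$ \emph{clean} if $|L_i(c)|>2\alpha D$ for every inner neuron. The hyperplanes of the other neurons may cut through a clean cell.

\begin{lemma}\label{lem:clean}
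If $c$ is clean, then $\err(c)\le D^{O(k)}\xi^{1/8}$.
\end{lemma}

For the proof we divide the neurons with $|b_i|\le D$ into groups. Lemma~\ref{lem:anti} gives $e\in\R^{d+1}$ with $\norm e\le1$ and $|\ip{e,L_i\pm L_j}|\ge\norm{L_i\pm L_j}/D^2$ for all $i<j$. Choose signs so that $e_i=\ip{e,L_i}\ge0$. Sort the $e_i$ and cut the sequence at every gap larger than $D^{-18}$. Within a group, $\norm{L_i-L_j}\le kD^{-16}\le D^{-15}$.

Pick a member $L_S=(u_S,b_S)$ of each group $S$. The group is \emph{active} if $\norm{P_{V^\perp}u_S}\ge\alpha$ and $|b_S|\le B$. A neuron that is in no active group is inner or has $|b_i|\ge B-1$. The following estimate is proved in Section~\ref{sec:isolate}.

\begin{lemma}\label{lem:isolate}
For every active group $S$, we have $\norm{\sum_{i\in S}\lambda_iL_i}\le D^{O(k)}\sqrt\xi$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
Expectations are under $\mu_c$, and $S$ ranges over the active groups. Let $\ell=\ell_0+\sum_i\lambda_i\sgn(L_i(c))L_i$, summed over the neurons in no active group. Then $\norm{\nabla\ell}\le1$ and $|\ell(c)|\le2D$. Define
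\[
 M_S=\frac{L_S}{\norm{P_{V^\perp}u_S}},\qquad Q_0=\prod_SM_S,\qquad Q=Q_0^2-D^{-2}\sum_S(Q_0/M_S)^2 .
\]
The $L_8(\mu_c)$ norms of $g$, $\ell$ and $Q$ are $D^{O(k)}$. We bound $\E[(g-\ell)^2Q]$ from both sides.

\emph{Upper bound.} Let $\mathcal E$ be the event that $\norm Z\le D/2$ and $|\ip{u_i,x}|<B-1$ for all $i$. Since $\norm c\le3B_0$ and $B=\sqrt K B_0$, its complement has probability at most $e^{-D^2/32}+2ke^{-B^2/4}\le3k\xi^{1/4}$.

On $\mathcal E$, each neuron in no active group has the same sign at $x$ as at $c$. This is clear if $|b_i|\ge B-1$. For an inner neuron it holds because $|L_i(x)-L_i(c)|\le3\alpha\norm Z$ and $c$ is clean.

Suppose in addition that $Q(x)>0$. Then $|M_S(x)|>1/D$ for every $S$, so $|L_S(x)|>D^{-13}$. As $|L_i(x)-L_S(x)|\le2D^{-14}$ for $i\in S$, all members of $S$ have the same sign at $x$. Therefore
\[
 |g(x)-\ell(x)|\le\sum_S\Bigl|\sum_{i\in S}\lambda_iL_i(x)\Bigr|\le D^{O(k)}\sqrt\xi
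\]
by Lemma~\ref{lem:isolate}. Using Cauchy--Schwarz outside $\mathcal E$, we obtain
\begin{equation}\label{eq:upper}
 \E[(g-\ell)^2Q]\le D^{O(k)}\xi^{1/8}.
\end{equation}

\emph{Lower bound.} Let $g_j=\E[g^j\mid v]$. The Hermite expansion of $g^j-g_j$ contains only basis polynomials that involve some coordinate $z_r$. Each of these equals $(z_rH-\partial_{z_r}H)/\sqrt n$ for a basis polynomial $H$ of lower degree and an integer $n\ge1$. By~\eqref{eq:stein} and quietness, the coefficients of degree at most $12k$ are at most $2\xi$ in absolute value. Both $Q$ and $\ell Q$ have degree at most $2k+1$. So we may replace $g^2$ by $g_2$ and $g$ by $g_1$ in $\E[(g^2-2g\ell+\ell^2)Q]$, and get
\begin{equation}\label{eq:swap}
 \E[(g-\ell)^2Q]\ge\E\bigl[(g_2-g_1^2)\,Q+(g_1-\ell)^2Q\bigr]-D^{O(k)}\xi .
\end{equation}

For fixed $v$, each $M_S$ is a unit form in $z$. Let $r$ be affine in $z$. Applying Lemma~\ref{lem:mult} first to each $rQ_0/M_S$, and then once for each factor of $Q_0$, gives
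\[
 \E_z[r^2Q]\ge\Bigl(1-\frac{4k(k+1)}{D^2}\Bigr)\E_z[r^2Q_0^2]\ge\tfrac12(4k+4)^{-k}\,\E_z[r^2].
\]
Take $r=\sqrt{g_2-g_1^2}$ and $r=g_1-\ell$. The expectation on the right of~\eqref{eq:swap} is then at least
\[
 \tfrac12(4k+4)^{-k}\bigl(\E(g-g_1)^2+\E(g_1-\ell)^2\bigr)\ge\tfrac14(4k+4)^{-k}\,\E(g-\ell)^2 .
\]
Together with~\eqref{eq:upper}, this proves the lemma.
\end{proof}

\subsection{Combining the cases}

\begin{proof}[Proof of Proposition~\ref{prop:locate}]
Put $\vartheta=\eta^{22}$. Since $\eta\le D^{-k}$ and $K$ is large, clean points have $\err(c)\le\vartheta/10$.

If $c'\in V$ has $|L_i(c')|\ge\kappa/(2D^3)$ for all inner neurons, then any net point within $\alpha$ of $c'$ is clean. Given $c_0\in V$ with $\norm{c_0}\le B_0$, apply Lemma~\ref{lem:anti} to the functions $e\mapsto L_i(c_0+\kappa e/D)$ on $V$. For inner neurons these have norm at least $\kappa/(2D)$. Hence
\begin{equation}\label{eq:dense}
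 \text{every $c_0\in V$ with $\norm{c_0}\le B_0$ is within $2\kappa/D$ of a clean point.}
\end{equation}

The algorithm estimates each $\err(c)+\nu$ to within $\vartheta/10$. It \emph{flags} $c$ if the estimate exceeds the smallest estimate by more than $\vartheta/2$. No clean point is flagged. Since clean points exist, every $c$ with $\err(c)\ge\vartheta$ is flagged.

Next the algorithm takes an $\alpha$-net of the unit forms $M=(u',b')$ with $u'\in V$ and $|b'|\le B_0+1$. It lists $M$ if all $c\in\Net$ with $|M(c)|\le\alpha$ are flagged. The total time is $\poly(1/\eta)$.

(a) Let $L=(u,b)$ be a crease and $\sigma=\norm{P_{V^\perp}u}$. The point $c_0=-bP_Vu$ has $L(c_0)=b\sigma^2$. If $\sigma>\kappa/D$, then~\eqref{eq:dense} gives a clean $c$ with $|L(c)|\le(B_0+2)\sigma$, contradicting Lemma~\ref{lem:crease}. So $\sigma\le\kappa/D$, and $L'=(P_Vu,b)/\norm{P_Vu}$ is within $\kappa/2$ of $L$. Take $M$ in the net within $\alpha$ of $L'$. If $|M(c)|\le\alpha$, then
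\[
 |L(c)|\le|L'(c)|\le\alpha+\alpha(3B_0+1)\le4B_0\alpha ,
\]
so $c$ is flagged by Lemma~\ref{lem:crease}. Thus $M$ is listed.

(b) Let $M=(u',b')$ be a form in the net at distance more than $\kappa$ from every neuron. For each inner neuron write $L_i=\beta_iM+p_i$ with $\nabla p_i\perp u'$. By~\eqref{eq:resid}, $\norm{p_i}\ge\kappa/D$. The restriction of $p_i$ to $V\cap u'^\perp$ thus has norm at least $\kappa/D-2\alpha\ge\kappa/(2D)$. Lemma~\ref{lem:anti} gives $e$ in the unit ball of this space with all $|p_i(e)|\ge\kappa/(2D^3)$. At $c'=e-b'u'$ we have $M(c')=0$ and $L_i(c')=p_i(e)$. A nearest net point $c$ is clean and has $|M(c)|\le\alpha$. So $M$ is not listed.
\end{proof}

\subsection{Isolating a group}\label{sec:isolate}

\begin{proof}[Proof of Lemma~\ref{lem:isolate}]
Let $\theta$ be the unit vector along $P_{V^\perp}u_S$, so that $\ip{\theta,u_i}\ge\alpha/2$ for $i\in S$. We will use the recurrence
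\begin{equation}\label{eq:rec}
 b\,\varphi^{(n)}(b)=-\varphi^{(n+1)}(b)-n\varphi^{(n-1)}(b).
\end{equation}

\emph{Step 1: small power sums.} We have $\partial_\theta g=\partial_\theta\ell_0+\sum_i\lambda_i\ip{\theta,u_i}\sgn L_i$. Also $\E_\gamma\sgn L_i(x+x')=2\Phi(L_i(x'))-1$ for fixed $x'$. Differentiating in $x'$ at zero gives, for the monic Hermite polynomial with multi-index $I$ and $|I|=n+1$,
\[
 \E_\gamma[\mathrm{He}_I\,\partial_\theta g]=2\sum_i\lambda_i\ip{\theta,u_i}\varphi^{(n)}(b_i)\,u_i^I .
\]
By quietness this sum has absolute value at most $D^{O(k)}\xi$ when $n<12k$. The same bound on the sum holds if $n+1-|I|$ is even and positive, since we can multiply each term by a power of $\norm{u_i}^2=1$.

Let $m\in\{5k,5k+1\}$, and let $u^Ib^l$ be a monomial with $|I|+l\le5k$ and $|I|+l\equiv m+1\pmod2$. By~\eqref{eq:rec}, $b^l\varphi^{(m)}$ is a combination of the $\varphi^{(n)}$ with $n\in\{m-l,m-l+2,\dots,m+l\}$, with coefficients at most $D^{O(k)}$. Each such $n$ is less than $12k$, and $n+1-|I|$ is even and nonnegative. Hence every polynomial $P$ on $\R^{d+1}$ of degree at most $5k$ with $P(-L)=(-1)^{m+1}P(L)$ satisfies
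\begin{equation}\label{eq:power}
 \Bigl|\sum_i\lambda_i\ip{\theta,u_i}\varphi^{(m)}(b_i)P(L_i)\Bigr|\le D^{O(k)}\xi\,|P| .
\end{equation}
A term with $|b_i|>D$ is at most $|b_i|^{O(k)}e^{-b_i^2/2}|P|\le\xi|P|$. We may therefore restrict the sum to $|b_i|\le D$.

\emph{Step 2: choosing $m$.} Let $Y_n=(\varphi^{(n)},\varphi^{(n+1)})$. By~\eqref{eq:rec}, $\norm{Y_{n-1}(b_S)}_\infty\le D\norm{Y_n(b_S)}_\infty$. As $|b_S|\le B$, this gives
\[
 \norm{Y_{5k}(b_S)}_\infty\ge D^{-5k}\varphi(b_S)\ge D^{-5k}\sqrt{\xi/2\pi}.
\]
The recurrence also gives $\norm{Y_{5k}'}_\infty\le D\norm{Y_{5k}}_\infty$ on the complex disc of radius $D^{-2}$ around $b_S$. By Gr\"onwall's inequality, $Y_{5k}$ stays within $\frac12\norm{Y_{5k}(b_S)}_\infty$ of $Y_{5k}(b_S)$ there. So for one of the two values of $m$ we have $|1/\varphi^{(m)}|\le D^{O(k)}\xi^{-1/2}$ on the whole disc. Fix this $m$.

\emph{Step 3: choosing $P$.} Lemma~\ref{lem:interp} provides polynomials $q_1,q_2,q_3$ of degrees less than $2k$, $2k$, $k$ such that, for $i\in S$ and for $j\notin S$ with $|b_j|\le D$,
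\begin{gather*}
 q_1(\pm e_i)=1,\qquad q_1(\pm e_j)=0,\qquad q_3(b_i)=1/\varphi^{(m)}(b_i),\\
 q_2(\ip{\theta,u_i})=1/\ip{\theta,u_i},\qquad q_2(-\ip{\theta,u_i})=0 .
\end{gather*}
For $q_1$ and $q_2$ the function $F$ is defined piecewise. This is allowed because the two kinds of nodes are more than $D^{-18}$ apart. We have $|q_1|,|q_2|\le D^{O(k)}$ and $|q_3|\le D^{O(k)}\xi^{-1/2}$. For a unit vector $a\in\R^{d+1}$ and $L=(u,b)$, put
\[
 P_0(L)=\ip{a,L}\,q_1(\ip{e,L})\,q_2(\ip{\theta,u})\,q_3(b),\qquad P(L)=P_0(L)+(-1)^{m+1}P_0(-L).
\]
Then $\deg P\le5k$ and $|P|\le D^{O(k)}\xi^{-1/2}$. The restricted sum in~\eqref{eq:power} is exactly $\ip{a,\sum_{i\in S}\lambda_iL_i}$. Maximizing over $a$ proves the lemma.
\end{proof}

\section{Learning in Time $(dk)^{O(k)}\poly(1/\eps)$}\label{sec:learn}

We return to the target $f$, written in the form~\eqref{eq:abs}.

\subsection{Choosing a gapped scale}

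For $l=0,\dots,k$ let $R_l=(\eps/10)D^{-24l}$, and join two neurons if their distance is less than $R_l$. The partitions into connected components get finer as $l$ grows, and each has between $1$ and $k$ parts. So for some $l<k$ the partitions at $R_l$ and $R_{l+1}$ agree. Put $R=R_l$ and call the parts \emph{clumps}. Different clumps are at distance at least $R$, and each has diameter at most $kR_{l+1}\le RD^{-23}$.

In each clump $S$ choose a member $L_S=(u_S,b_S)$, and orient the others so that $\norm{L_i-L_S}\le RD^{-23}$. Put $\lambda_S=\sum_{i\in S}\lambda_i$. We call $L_S$ \emph{relevant} if $|\lambda_S|\ge\eps/(10k)$ and $|b_S|\le B_0$. In that case
\begin{equation}\label{eq:jump}
 \Bigl\|\sum_{i\in S}\lambda_iu_i\Bigr\|\ge|\lambda_S|-RD^{-23}\ge\frac{\eps}{20k},
\end{equation}
so $L_S$ is a crease of $f$.

\subsection{Zooming in}

Let $\wh L=(\wh u,\wh b)$ be a unit form with $|\wh b|\le B_0+1$, and let $\eps/10\le\omega\le1/2$. Define
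\[
 Tx=\Lambda x-\wh b\,\wh u,\qquad\Lambda=I-(1-\omega)\wh u\wh u^\top .
\]
For $x\sim\gamma$, the law of $Tx$ is $\gamma_{\R\wh u,\,-\wh b\wh u,\,\omega}$. By~\eqref{eq:reject} we can simulate noisy Gaussian examples from $f\circ T$ with overhead $\poly(1/\eta)$.

For a unit form $L=(u,b)$ let $\wt L=(L\circ T)/\norm{\Lambda u}$. This is a bijection on unit forms, and it sends $\wh L$ to $L^\circ=(\wh u,0)$. The function $f\circ T$ is a network with neurons $\wt L_i$ and weights $\lambda_i\norm{\Lambda u_i}$.

\begin{lemma}\label{lem:zoom}
Let $L,M$ be unit forms.
\begin{enumerate}\itemsep0pt
\item[(i)] If $\norm{L-\wh L},\norm{M-\wh L}\le\omega/D$, then $\norm{\wt L-\wt M}\le D^2\omega^{-1}\norm{L-M}$.
\item[(ii)] If $\norm{\wt L-L^\circ},\norm{\wt M-L^\circ}\le1/D$, then $\norm{L-M}\le D^2\omega\norm{\wt L-\wt M}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For affine $p$ with $\nabla p\perp\wh u$, let $\pi(p)=(\wh L+p)/\sqrt{1+\norm{\nabla p}^2}$. Since $\norm{\wh L}\le D/50$, the map $\pi$ is $D$-Lipschitz on $\{\norm p\le1\}$. Its inverse $L\mapsto L/\ip{u,\wh u}-\wh L$ is $D$-Lipschitz on the unit forms within $1/2$ of $\wh L$. The same holds for the map $\pi^\circ$ defined with $L^\circ$ in place of $\wh L$. Now $p\circ T=p$ and $\wh L\circ T=\omega L^\circ$, so zooming sends $\pi(p)$ to $\pi^\circ(p/\omega)$. Both claims follow by composing these maps.
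\end{proof}

Call a list of unit forms \emph{$\rho$-good} if it has at most $k$ members, all with bias at most $B_0+1$ in absolute value, and every relevant $L_S$ is within distance $\rho$ of a member.

We obtain good lists by \emph{pruning}. Let $r\le1/3$. Suppose that each member of a list is within $r$ of a neuron, and each relevant $L_S$ is within $r$ of a member. Keep a maximal subset with pairwise distances greater than $2r$, and discard forms with bias above $B_0+1$ in absolute value. No two kept forms are within $r$ of the same neuron, so the result is $3r$-good.

\begin{lemma}\label{lem:refine}
Let $\eps/10<\rho\le D^{-5}$. From a $\rho$-good list we can compute a $\rho/2$-good list in time $\poly(1/\eta)$.
\end{lemma}

\begin{proof}
Put $\omega=D^4\rho$. For each $\wh L$ in the list, run \textsc{Locate} on $f\circ T$. Keep the outputs within distance $2D^{-2}$ of $L^\circ$, and undo the zoom. By Proposition~\ref{prop:locate}(b) and Lemma~\ref{lem:zoom}(ii), each resulting form is within $D^2\omega\kappa=\rho/D$ of a neuron of $f$.

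Now let $L_S$ be relevant, and take $\wh L$ in the list with $\norm{L_S-\wh L}\le\rho$, flipping the signs in the clump if needed. We check that $\wt L_S$ is a crease of $f\circ T$ at scale $\wt R=R/(D^2\omega)\in[\eta,D^{-6}]$.
\begin{itemize}\itemsep0pt
\item By Lemma~\ref{lem:zoom}(i), $\norm{\wt L_S-L^\circ}\le D^{-2}$, which bounds the bias. Likewise $\norm{\wt L_i-\wt L_S}\le\wt RD^{-19}$ for $i\in S$.
\item If $\dist(\wt L_i,\wt L_S)<\wt R$, then Lemma~\ref{lem:zoom}(ii) gives $\dist(L_i,L_S)<R$, so $i\in S$.
\item The weighted sum of the gradients in $S$ is $\Lambda\sum_{i\in S}\lambda_iu_i$. By~\eqref{eq:jump} its norm is at least $\omega\eps/(20k)\ge\eta$.
\end{itemize}
By Proposition~\ref{prop:locate}(a), some output is within $\kappa$ of $\wt L_S$. It is kept, and after undoing the zoom it is within $\rho/D$ of $L_S$. Pruning with $r=\rho/D$ finishes the proof.
\end{proof}

\subsection{Regression}

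\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run \textsc{Locate} on $f$ and prune with $r=\kappa$. This gives a $D^{-5}$-good list. After $O(\log(1/\eps))$ uses of Lemma~\ref{lem:refine} we have an $\eps/10$-good list $\wh L_1,\dots,\wh L_n$ with $n\le k$.

Modify $f$ in four steps, each of which costs at most $\eps/10$ in norm.
\begin{enumerate}\itemsep0pt
\item Replace each clump by $\lambda_S|L_S|$.
\item If $|\lambda_S|<\eps/(10k)$, replace $|L_S|$ by the constant $|b_S|$.
\item Otherwise, if $|b_S|>B_0$, replace $|L_S|$ by $\sgn(b_S)L_S$. These differ in norm by at most $2e^{-B_0^2/4}=2\eta^{1/4}$.
\item Replace each relevant $|L_S|$ by the nearest $|\wh L_j|$.
\end{enumerate}
The result is within $0.4\eps$ of $f$. It is a linear combination of $1,x_1,\dots,x_d,|\wh L_1|,\dots,|\wh L_n|$. Its non-constant coefficients have Euclidean norm at most one. Since $|\E f|\le4$, its constant coefficient is at most $B_0+7$ in absolute value.

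We minimize $\norm h^2-2\E[fh]=\norm{h-f}^2-\norm f^2$ over combinations $h$ whose coefficient vector has norm at most $D$. This is a convex quadratic program. Its linear term is estimated by Lemma~\ref{lem:est}, and its Gram matrix needs no labels. Solving it to within $\eps^2/2$ gives $\norm{\wh f-f}\le\eps$. The total cost is $\poly(1/\eta)\log(1/\delta)$, which by~\eqref{eq:eta} is as claimed. Finally, $|L|=2\,\relu(L)-L$ puts the output in the stated form.
\end{proof}

\begin{remark}\label{rem:sq}
Apart from the initial centering, which is unnecessary without biases, the examples enter only through Lemma~\ref{lem:est}. Its estimators are bounded functions of $y$ times functions of $x$. Replacing rejection sampling by the weights in~\eqref{eq:reject} and truncating the functions of $x$ gives a statistical query algorithm with $\poly(1/\eta)$ queries of tolerance $\eta^{O(1)}$.
\end{remark}

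\section{Statistical Query Lower Bounds}\label{sec:lower}

The notation in this section is independent of the preceding ones. A \emph{statistical query} of tolerance $\tau$ is a function $\phi(x,y)$ with values in $[-1,1]$, and the oracle may return any number within $\tau$ of $\E\phi$. A learner must succeed with probability $2/3$ for all valid answers.

\begin{theorem}\label{thm:sq}
Let $N\ge3$ be odd, let $J\ge2$ be even, and let $k\ge8NJ^2$. There is $K_0=K_0(N,J)$ such that the following holds for $d\ge K_0$ and $\eps\le1/K_0$. Learning width-$k$ networks without biases to error $\eps$, under noise $\mathcal N(0,1)$ and with tolerance $\tau\ge K_0(d^{-N/8}+\eps^J)$, requires $2^{\Omega(\sqrt d)}$ queries.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N$ be the least odd integer above $16a$, and $J$ the least even integer above $2b$. Take $\eps=d^{-a/b}$ and let $d\to\infty$. The number of queries and $1/\tau$ are $O(d^{2a})$, while $d^{-N/8}+\eps^J=o(d^{-2a})$. By Theorem~\ref{thm:sq} we must have $k<8NJ^2=O(ab^2)$.
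\end{proof}

\subsection{A planar construction}

\begin{lemma}\label{lem:profile}
There is a function $G(p)=\sum_i\lambda_i|\ip{\theta_i,p}+b_i|$ on $\R^2$, with at most $4NJ^2$ terms, that is bounded, odd and invariant under rotation by $2\pi/N$, and has the following property. For $j=2,4,\dots,J$, the function
\[
 m_j(\sigma)=\E_{z\sim\mathcal N(0,I_2)}\bigl[G(z/\sigma)^j\bigr],\qquad\sigma>0,
\]
extends to an entire function with $m_j(\sigma)=m_j(0)+O(\sigma^{J+1})$ near zero. Moreover $m_2(0)>0$.
\end{lemma}

\begin{proof}
\emph{The staircase.} Cut the plane into $2NJ$ equal sectors by lines with unit normals $\theta_1,\dots,\theta_{NJ}$. Let $A$ take the values $1,\dots,J,-1,\dots,-J$ on consecutive sectors, repeated $N$ times. It is invariant under rotation by $2\pi/N$, and it is odd because $N$ is odd. By matching jumps, every odd function that is constant on the sectors is a unique combination of the functions $\sgn\ip{\theta_l,p}$. Write $A=\sum_lc_l\sgn\ip{\theta_l,p}$. For $0<r\le1$, let $A_r$ be obtained by replacing $\sgn t$ with $(|t+r|-|t-r|)/(2r)$, and let $A_0=A$. By uniqueness, $A_r$ has the symmetries of $A$.

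A \emph{corrector} is a function $U(p)=\sum_O\psi(\ip{O\theta,p})$. Here $\theta$ is a unit vector, $O$ runs over the $N$ rotations, and $\psi$ is an odd function whose restriction to $t>0$ is a triangular bump supported in $[1,2]$. A corrector is a combination of $6N$ absolute values. We look for $G$ of the form $A_r+\sum_e\beta_eU_e$ with $J^2/2$ correctors. It then has at most $2NJ+3NJ^2\le4NJ^2$ terms.

\emph{Taylor coefficients.} Fix the correctors. The difference $G^j-A^j$ vanishes outside finitely many strips $\{|\ip{\theta,p}|\le2\}$. Outside a fixed disc these strips are disjoint, and on each end of a strip the difference depends only on $\ip{\theta,p}$. Extend each end to a half-strip reaching the origin. Then
\[
 m_j(\sigma)=\E[A^j]+\frac\sigma2\sum_{\text{ends}}\int_{-2}^2h_{\rm end}(t)\varphi(\sigma t)\,dt+\frac{\sigma^2}{2\pi}\int_{\rm disc}h(p)\,e^{-\sigma^2\norm p^2/2}\,dp
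\]
for bounded functions $h_{\rm end}$ and $h$. So $m_j$ is entire, with $m_j(0)=\E[A^j]>0$.

Let $\Psi(r,\beta)\in\R^{J^2/2}$ collect the coefficients of $\sigma^1,\dots,\sigma^J$ in $m_2,m_4,\dots,m_J$. It is a polynomial in $\beta$, whose coefficients are continuous in $r\in[0,1]$ by dominated convergence. Also $\Psi(0,0)=0$. If $\partial_\beta\Psi(0,0)$ is invertible, the implicit function theorem gives a zero of $\Psi$ with $r>0$, and we are done. So it is enough to show that the derivative vectors of all possible correctors span $\R^{J^2/2}$, since we can then select a basis.

\emph{The correctors span.} At $(r,\beta)=(0,0)$, the derivative of $m_j(\sigma)$ along the corrector $(\theta,\psi)$ is
\[
 2jN\sigma\int_1^2\psi(t)\,\varphi(\sigma t)\,\E\bigl[A(z)^{j-1}\mid\ip{\theta,z}=\sigma t\bigr]\,dt .
\]
Suppose $(a_{j,n})$ is orthogonal to all the derivative vectors, and define the odd polynomials $q_n(s)=\sum_jj\,a_{j,n}s^{j-1}$. A polynomial in $t$ that is orthogonal to all bumps in $[1,2]$ is zero. Hence, for all $\theta$ and all $1\le n\le J$, the coefficient of $t^{n-1}$ vanishes in
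\begin{equation}\label{eq:radon}
 \varphi(t)\,\E\bigl[q_n(A(z))\mid\ip{\theta,z}=t\bigr]=\varphi(t)\sum_lc'_l\bigl(2\Phi(t\cot\alpha_l)-1\bigr),\qquad t>0 .
\end{equation}
Here $q_n(A)=\sum_lc'_l\sgn\ip{\theta_l,\cdot}$, the angle between $\theta$ and $\theta_l$ is $\alpha_l$, and the last bracket equals $1$ if $\theta=\theta_l$.

If $n-1$ is even, take $\theta=\theta_l$. The other terms of~\eqref{eq:radon} are odd in $t$, and the even Taylor coefficients of $\varphi$ are nonzero. So $c'_l=0$. If $n-1$ is odd, let $\theta\to\theta_l$. Term $l$ contributes $c'_l$ times a polynomial of degree exactly $n-1$ in $\cot\alpha_l\to\infty$, while the other terms stay bounded. Again $c'_l=0$.

Thus $q_n(A)=0$, so $q_n$ vanishes at $1,\dots,J$. Its degree is less than $J$, so all $a_{j,n}$ are zero.
\end{proof}

\subsection{Hiding the plane}

We use the standard counting argument for nearly orthogonal families; see~\cite{Szo}.

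\begin{lemma}\label{lem:count}
Let $F_1,F_2,\dots$ be vectors of norm at most $2$ in a Hilbert space, with $|\ip{F_i,F_j}|\le\tau^2/8$ for $i\ne j$. If $\norm\phi\le1$, then $|\ip{\phi,F_i}|>\tau/2$ for at most $32/\tau^2$ indices.
\end{lemma}

\begin{proof}
For $n$ such indices and suitable signs, $n^2\tau^2/4\le\norm{\sum\pm F_i}^2\le4n+n^2\tau^2/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Constants in $O(\cdot)$ may depend on $N$ and $J$. Scale $G$ so that $|G|\le1$ and $2\sum_i|\lambda_i|(1+|b_i|)\le1$. Write $x=(x_0,x')\in\R\times\R^{d-1}$. For a $2\times(d-1)$ matrix $W$ with orthonormal rows and $0<s\le1/2$, put
\[
 f_W(x)=\sum_i\lambda_i\bigl|\ip{\theta_i,Wx'}+sb_ix_0\bigr|=sx_0\,G\Bigl(\frac{Wx'}{s|x_0|}\Bigr).
\]
This is a network~\eqref{eq:net} without biases, of width at most $8NJ^2$. We have $\norm{f_W}^2/s^2\to m_2(0)>0$ as $s\to0$. So we can choose $s=O(\eps)$ with $\norm{f_W}>2\eps$.

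For a function of $(x_0,x',y)$, expand in Hermite polynomials of $x'$. Call degrees $1,\dots,N-1$ its \emph{low part}, and degrees $N$ and above its \emph{high part}. We claim that the low part of $f_W^j$ has norm $O(s^J)$ for all $j\le J$.

A polynomial on $\R^2$ of degree less than $N$ that is invariant under rotation by $2\pi/N$ is a polynomial in $\norm z^2$. So the projection of $G(z/\sigma)^j$ to degrees below $N$ is radial. For odd $j$ it is also odd, and hence zero. For even $j$, substituting $z=\sigma p$ and differentiating under the integral gives
\[
 \E\bigl[(G(z/\sigma)^j-m_j(0))\norm z^{2l}\bigr]=\prod_{i=1}^l(2i-\sigma\partial_\sigma)\bigl(m_j(\sigma)-m_j(0)\bigr)=O(\sigma^{J+1})
\]
for $2l<N$. This holds for all $\sigma>0$, as $G$ is bounded. Taking $\sigma=s|x_0|$ and averaging over $x_0$ proves the claim.

The density of $(x,y)$ with respect to the standard Gaussian on $\R^{d+1}$ is
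\[
 \mathcal L_W=e^{yf_W-f_W^2/2}=\sum_{j\ge0}f_W^j\,\mathrm{He}_j(y)/j! .
\]
The terms are orthogonal, with squared norms $\norm{f_W^j}^2/j!\le(2s^2)^j$. Thus $\norm{\mathcal L_W}^2\le2$, and the low part of $\mathcal L_W$ has norm $O(s^J)\le\tau/2$. The part of degree zero, $\mathcal L_0(x_0,y)$, does not depend on $W$. Let $F_W$ be the high part.

Independent random choices give a family of $2^{\Omega(\sqrt d)}$ matrices with $\norm{WW'^\top}_{\rm op}\le d^{-1/4}$ for $W\ne W'$. Hermite components of degree $n$ in $Wx'$ and in $W'x'$ have correlation at most $\norm{WW'^\top}_{\rm op}^n$. So $|\ip{F_W,F_{W'}}|\le2d^{-N/4}\le\tau^2/8$. Since $f_W$ equals its own high part, we also get $\norm{f_W-f_{W'}}\ge\norm{f_W}>2\eps$.

Let the oracle answer $\ip{\phi,\mathcal L_0}$ whenever this is valid. Fix the learner's randomness and follow the run in which it always gets this answer. By Lemma~\ref{lem:count}, each answer is invalid for at most $32/\tau^2\le d^{N/4}$ matrices. The output of the run is within $\eps$ of at most one $f_W$. With $q$ queries and $W$ uniform in the family, the success probability is therefore at most $(1+qd^{N/4})\,2^{-\Omega(\sqrt d)}$.
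\end{proof}

\subsection{Correlational queries}

A \emph{correlational} query asks for $\E[y\phi(x)]$ with $\norm\phi\le1$. No algorithm limited to such queries can achieve Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:csq}
Fix $d\ge k\ge4$ and let $\eps\to0$. Learning networks~\eqref{eq:net} with correlational queries requires $\Omega_k(\eps^{-k/12})$ queries or tolerance $O_k(\eps^{k/12})$.
\end{proposition}

\begin{proof}
Constants may depend on $k$. Let $\psi(t)=2^{-k}\sum_{j=0}^{k-1}(-1)^j\binom{k-1}j\relu(t-jw)$ and $f_u(x)=\psi(\ip{u,x})$. The function $\psi$ is supported on $[0,kw]$, has size $O(w)$, and integrates to zero against polynomials of degree at most $k-4$. Also $\norm{f_u}^2=\Theta(w^3)$. Choose $w=\Theta(\eps^{2/3})$ with $\norm{f_u}>2\eps$.

Take $\Omega(w^{-(k-1)/2})$ unit vectors whose pairwise angles have sine at least $\sqrt w$. For two of them, $\ip{u',x}$ given $\ip{u,x}$ is Gaussian with standard deviation at least $\sqrt w$. Taylor expansion of its density gives $|\E[f_{u'}\mid\ip{u,x}]|=O(w^2\cdot w^{k-3}\cdot w^{-(k-2)/2})=O(w^{k/2})$. Hence $|\ip{f_u,f_{u'}}|=O(w^{k/2+2})$, and in particular $\norm{f_u-f_{u'}}>2\eps$.

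If $\tau\ge w^{k/8}$, Lemma~\ref{lem:count} shows that the answer $0$ to a query is valid for all but $32w^{-k/4}$ of the $f_u$. As above, the learner needs $\Omega(w^{-(k-2)/4})=\Omega(w^{-k/8})$ queries.
\end{proof}

\section{Conclusion and Future Directions}

Narrow ReLU networks can be learned from noisy labels at a cost that is a fixed polynomial in $1/\eps$. For statistical query algorithms with this property, the exponent of $d$ is $\Theta(k)$.

We have not optimized the exponent of $1/\eps$, and it would be interesting to reach the parametric sample complexity $1/\eps^2$. The rest of the trade-off also remains open. Theorem~\ref{thm:lower} leaves room for time $F(k)\,(d/\eps)^{O(k^{1/3})}$, and we do not know whether noisy labels allow both exponents to be $o(k)$.

\appendix
\section{Deferred Preliminaries}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Let $\tau=\eta^{2A+1}$ and $\chi=\E e^{i\tau\zeta}$. The assumptions on the noise give $|\chi-1|\le\tau^2/2$. By independence,
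\[
 \E[e^{i\tau y}\mid x]=\chi e^{i\tau g}=e^{i\tau g}+(\chi-1)+O(\tau^3|g|).
\]
Put $\nu=2(1-\operatorname{Re}\chi)/\tau^2$. The conditional means of $\sin(\tau y)/\tau$ and $(2-2\cos\tau y)/\tau^2$ are then $g$ and $g^2+\nu$, up to an error $O(\tau(1+|g|^3))$. Multiply these two statistics by $\phi(x)$. Since $|g(x)|\le D+\norm x$, Cauchy--Schwarz bounds the bias by $O(\tau D^3\eta^{-A})\le\eta^A/2$. The variance is at most $16\tau^{-4}\eta^{-2A}$, so a median of means has the stated guarantee.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
A nonzero Gaussian variable $X$ with mean $m$ and variance $\sigma^2$ satisfies $\Pr[|X|<r\sqrt{m^2+\sigma^2}]=O(r)$. Indeed, for $r\le1/4$ its density on this interval is $O(1/\max(|m|,\sigma))$. Take $e=Z/(2\sqrt{d+1})$ with $Z$ standard Gaussian. Then $\norm e\le1$ with probability at least $3/4$. Each event $|M_i(e)|<\norm{M_i}/D^2$ has probability $O(\sqrt d/D^2)\le1/(2k^2)$, and a union bound finishes the proof.
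\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Discard repeated nodes, and take the Newton interpolant $q(t)=\sum_jF[t_1,\dots,t_j]\prod_{i<j}(t-t_i)$. Its coefficients are
\[
 F[t_1,\dots,t_j]=\frac1{2\pi \mathrm i}\oint\frac{F(t)\,dt}{(t-t_1)\cdots(t-t_j)},
\]
where the contour is the boundary of the union of the discs of radius $r=D^{-19}/2$ around the nodes. It has length at most $2\pi nr$ and stays at distance at least $r$ from every node. So each coefficient is at most $nr^{1-j}F_0$ in absolute value. Each product has coefficient sum at most $(1+2D)^n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mult}]
Rotate so that $M=x_1+b$. Integration by parts gives
\[
 \E[r^2]=\E[r^2\partial_1M]=\E\bigl[Mr\cdot\bigl((x_1r-\partial_1r)-\partial_1r\bigr)\bigr].
\]
In the Hermite basis, $\norm{x_1r-\partial_1r}\le\sqrt{n+1}\,\norm r$ and $\norm{\partial_1r}\le\sqrt n\,\norm r$. By Cauchy--Schwarz, $\norm r\le2\sqrt{n+1}\,\norm{Mr}$.
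\end{proof}

\end{document}
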